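# Symbolic Structure and the Cost of Exact Inference in Integer Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability generating functions (PGFs) give exact likelihoods for partially observed branching processes with immigration. Winner et al. (2017) asked whether compact symbolic PGFs exist beyond Poisson models. We answer this question, measuring the size of a symbolic form by the linear differential equation it satisfies. The Poisson class can be extended with polynomial size by linear-fractional offspring PGFs and by immigration PGFs with rational logarithmic derivative, and by nothing else.

This structure also makes inference faster. For $K$ observations with total count $Y$, existing techniques need about $KY$ operations, which is quadratic in $n=K+Y$. Using fast matrix multiplication, we compute the exact likelihood in $O(n^{1.89})$ arithmetic operations for the extended class with bounded degrees, and in $O(n^{1.82})$ for Poisson models. For general offspring distributions, we show that $KY$ is optimal up to subpolynomial factors. This lower bound assumes the strong exponential time hypothesis and applies to straight-line arithmetic algorithms with restricted division.

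## 1. Introduction

When the hidden state of a time series is an unbounded count, the messages of the forward algorithm are infinite sequences. Practitioners usually truncate them (Dail & Madsen, 2011) or approximate the process (Lewis et al., 2025). Generating functions offer an exact alternative.

Winner & Sheldon (2016) treated *Poisson HMMs*, which have Bernoulli offspring and Poisson immigration. There every message has a PGF of the form $f(s)e^{as+b}$ with $f$ a polynomial, and the likelihood costs $O(KY^2)$ operations. Winner et al. (2017) replaced symbolic forms by nested automatic differentiation, and handled general distributions in $O(KY^2\log Y)$ operations. They left open whether symbolic methods extend to other PGFs. Later work added gradients and numerical stability (Sheldon et al., 2018) and a probabilistic programming language (Zaiser et al., 2023).

Substituting the power series composition of Kinoshita & Li (2024) into these algorithms lowers the cost to $\tilde O(KY)$, where $\tilde O$ hides logarithmic factors. We take this as the state of the art. It is still quadratic in the length of a series with constant mean count. It also looks like a natural limit, because $KY$ is the total length of the messages.

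This paper makes three contributions.

1. **The extent of symbolic inference.** We identify exactly which offspring and immigration distributions can be added to Poisson HMMs while the messages still satisfy linear differential equations of polynomial size. We call the resulting models *tame*. Any other distribution forces at least exponential size (Theorem 1).
2. **Subquadratic inference.** For tame models, we compute the likelihood of a long series in fewer arithmetic operations than are needed to write down its messages (Theorem 2). The method also applies to finite chains with bounded jumps and polynomial density dependence (Corollary 1).
3. **A lower bound for general models.** Under the strong exponential time hypothesis (SETH), no straight-line arithmetic algorithm with restricted division improves polynomially on $KY$ for the full model class (Theorem 3).

Several ideas come from elsewhere. Linear-fractional PGFs are classical (Kendall, 1948), and Papaspiliopoulos & Ruggiero (2014) give related sufficient conditions for finitely representable filters. The converse in Theorem 1 is in the spirit of Harris & Sibuya (1985) and Singer (1986). Our algorithm uses the baby-step giant-step method (Paterson & Stockmeyer, 1973; Brent & Kung, 1978). Its closest precedent is Bostan & Schost (2009), who used that method to apply a high power of one fixed differential operator in subquadratic time. Our lower bound starts from a theorem of Abboud et al. (2019) and uses commutators in the manner of Barrington (1989).

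## 2. Model and Problem Statement

We use the model of Winner et al. (2017). Starting from $N_0=0$, let

$$N_k=\sum_{i=1}^{N_{k-1}}X_{k,i}+M_k,\qquad Y_k\sim\text{Binomial}(N_k,\rho_k),\qquad k=1,\dots,K.$$

The offspring counts $X_{k,i}$ have PGF $F_k$, the immigration count $M_k$ has PGF $G_k$, and all are independent. Unless stated otherwise, $0<\rho_k<1$. Given observations $y_{1:K}$, write

$$z_k=1-\rho_k,\qquad Y=\sum_k y_k,\qquad n=K+Y,\qquad A_k(s)=\sum_m \Pr(N_k=m,\,y_{1:k})\,s^m.$$

The likelihood is $A_K(1)$. The derivatives of $A_K$ at $1$ give the moments of the filtered marginal.

**Problem Statement** We ask when $A_K$ has a compact symbolic form, and how many operations are needed to compute $A_K(1)$. As in the earlier work, we count arithmetic operations and scalar PGF evaluations.

The first question needs a definition. If arbitrary nested programs count as symbolic forms, the PGF recurrence is already one. We use the standard representation of special functions in computer algebra.

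**Definition 1** (Symbolic size). *The* size *of an analytic function $A$ is the least $m$ such that*

$$\sum_{0\le i,j\le m}c_{ij}\,s^iA^{(j)}(s)=0$$

*for complex constants $c_{ij}$ that are not all zero. It is infinite if there is no such equation.*

Functions $f(s)e^{as+b}$ and rational functions have polynomial size when their degrees are polynomial. So do hypergeometric functions of polynomial order, and sums of polynomially many functions of these kinds.

**Definition 2** (Tame model). *A model is* tame *if every $F_k$ is nonconstant and linear fractional (a ratio of polynomials of degree at most one), and every $G_k'/G_k$ is a rational function of degree at most a fixed constant.*

We assume these rational functions are given in lowest terms. A constant $F_k$ simply splits the series into independent parts.

**Connections to Other Models** Tame offspring distributions include the Bernoulli and geometric distributions, and the family size in a linear birth-death process. Tame immigration distributions include the Poisson, negative binomial, binomial and Pólya–Aeppli distributions, and all distributions of bounded support.

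The class therefore contains the $N$-mixture model (Royle, 2004), the basic model of Dail & Madsen (2011), and the common first-order integer autoregressions (McKenzie, 2003). It allows both growth and overdispersion. Poisson offspring and zero-inflated Poisson immigration are not tame.

## 3. Methods

### 3.1. The Forward Algorithm as a Product of Operators

Winner et al. (2017, Proposition 1) show that, with $A_0=1$,

$$\Gamma_k(u)=G_k(u)\,A_{k-1}(F_k(u)),\qquad A_k(s)=\frac{(\rho_ks)^{y_k}}{y_k!}\,\Gamma_k^{(y_k)}(z_ks).\tag{1}$$

Set $s_K=1$, $u_k=z_ks_k$ and $s_{k-1}=F_k(u_k)$, so that $0<u_k<1$. Expand about these points:

$$a_k(x)=A_k(s_k+x),\qquad f_k(x)=F_k(u_k+x)-s_{k-1},\qquad g_k(x)=G_k(u_k+x).$$

Write $\partial=d/dx$ and $S_\varphi h=h\circ\varphi$. Then (1) becomes

$$a_k=\frac{\rho_k^{y_k}(s_k+x)^{y_k}}{y_k!}\;S_{z_kx}\;\partial^{y_k}\;g_k\;S_{f_k}\;a_{k-1}.\tag{2}$$

Each derivative loses one order of precision, and the other operators lose none. Working modulo $x^{Y+q+1}$ therefore determines $a_K$ modulo $x^{q+1}$.

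**Proposition 1** (Winner et al., 2017; Kinoshita & Li, 2024). *Given the series $f_k$ and $g_k$ to order $Y$, the likelihood can be computed in $\tilde O(K(Y+1))$ operations, without division.*

*Proof.* Each step of (2) needs one composition, a few products and powers, and a rescaling of coefficients. All of these take nearly linear time over any commutative ring. □

For PGFs given by elementary formulas of bounded length, Newton iteration supplies $f_k$ and $g_k$ in nearly linear time (Brent & Kung, 1978).

In a tame model, the substitutions can be removed from (2).

**Lemma 1** (Normal form). *For a tame model, one can write $a_K=O_{2K+Y}\cdots O_1\,1$ using $O(n)$ operations, where:*

- *$Y$ of the operators have the form $p\,\partial$, with $p$ a polynomial of degree at most two;*
- *the other $2K$ multiply by a series that is nonzero at $0$ and has a rational logarithmic derivative of bounded degree.*

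*Any consecutive block with $r$ derivatives and $m$ multipliers equals*

$$H\,Q^{-r}\,T_r\cdots T_1.\tag{3}$$

*Here $H$ is the product of the multipliers, $Q$ is a polynomial with $Q(0)\ne0$, and each $T_j$ is a first-order differential operator. The coefficients of $T_j$, as well as $Q$ and $QH'/H$, are polynomials of degree $O(m+1)$.*

*Proof.* Every substitution in (2) has the form $\varphi(x)=\alpha x/(1+\beta x)$ with $\alpha\ne0$. These maps are closed under composition, and

$$S_\varphi\,g=(g\circ\varphi)\,S_\varphi,\qquad S_\varphi\,\partial=\alpha^{-1}(1+\beta x)^2\,\partial\,S_\varphi.$$

One sweep moves all substitutions to the right, where they act trivially on the constant $1$. The logarithmic derivative of $g\circ\varphi$ is $\varphi'\cdot(g'/g)\circ\varphi$, which has bounded degree and no pole at $0$. This proves the first claim.

Within a block, let $H_j$ be the product of the multipliers applied before the $j$th derivative $p_j\partial$. Moving all multipliers to the left turns that derivative into

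$$D_j=p_j\,(\partial+H_j'/H_j).$$

Let $Q$ be the product of the denominators of the $m$ logarithmic derivatives, and define

$$T_j=Q^jD_jQ^{-(j-1)}=p_j\big(Q\,\partial+QH_j'/H_j-(j-1)Q'\big).$$

Then $D_r\cdots D_1=Q^{-r}T_r\cdots T_1$, which gives (3). □

### 3.2. Which PGFs Allow Symbolic Inference?

**Theorem 1.**

*(a) In a tame model, $A_K$ has size $O(K(Y+1))$.*

*(b) Suppose Poisson HMMs are extended by one further distribution, which may be used at any step. Let it be either an offspring PGF $F$ that is neither constant nor linear fractional, or an immigration PGF $G$ for which $G'/G$ is not rational. Then for every $t\ge2$, some model in the extended class has at most $2t+1$ steps and, when all counts are zero, a final PGF of size at least $2^t-1$.*

Part (b) uses standard differential Galois theory (van der Put & Singer, 2003). A Picard–Vessiot (PV) extension of $\mathbb C(s)$ is the differential field generated by a full set of solutions of a linear differential equation. Finite Galois extensions are examples. We first show that a generic affine change of variable makes two such extensions independent.

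**Lemma 2.** *Let $E$ and $E'$ be PV extensions of $\mathbb C(s)$, and let $E'_\sigma$ be the pullback of $E'$ by $\sigma(s)=as+b$. For almost all $(a,b)\in(0,\infty)^2$, the fields $E$ and $E'_\sigma$ are linearly disjoint over $\mathbb C(s)$, and the Galois group of their compositum is the product of their groups.*

*Proof.* By the Galois correspondence, it suffices to show that $E\cap E'_\sigma=\mathbb C(s)$. This intersection is the PV extension of some differential module $\mathcal N$. Let $\mathcal M$ and $\mathcal M'_\sigma$ be modules defining $E$ and $E'_\sigma$. Then $\mathcal N$ can be obtained from either of them by sums, duals, tensor products and subquotients.

For $(a,b)$ outside finitely many lines, $\mathcal M$ and $\mathcal M'_\sigma$ have no finite singular point in common. So $\mathcal N$ has a full set of meromorphic solutions near every point of $\mathbb C$.

Now consider the formal solutions at infinity. Their exponential factors are $e^{q(s)}$, where $q$ is a finite linear combination of positive rational powers of $s$. Let $\Lambda$ and $\Lambda'$ be the countable additive groups generated by the exponents $q$ of $\mathcal M$ and $\mathcal M'$. Each exponent of $\mathcal N$ lies both in $\Lambda$ and in the pullback of $\Lambda'$.

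Pullback changes a leading term $cs^\nu$ into $ca^\nu s^\nu$. Hence, for all but countably many $a$, the two groups meet only in zero, and $\mathcal N$ is regular singular at infinity. Its solutions are then meromorphic on $\mathbb C$, with finitely many poles and polynomial growth. They are therefore rational. □

*Proof of Theorem 1.* For (a), apply (3) to the whole product. This gives $a_K=HQ^{-Y}P$, where $P=T_Y\cdots T_1\,1$ is a polynomial of degree $O(KY)$. Thus either $a_K=0$, or $a_K'/a_K$ is rational of degree $O(K(Y+1))$. In both cases $A_K$ satisfies a first-order equation of the required size.

*Part (b), offspring.* Take $N_1\sim\text{Poisson}(\lambda)$ and no later immigration. Alternate steps with offspring PGF $F$ and steps with Bernoulli offspring. After $j$ such pairs with zero counts,

$$A_{2j+1}(s)=e^{\lambda(z_1\Phi_j(s)-1)},\qquad \Phi_j=F\circ\sigma_j\circ\cdots\circ F\circ\sigma_1.$$

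Each $\sigma_i$ has the form $s\mapsto z(1-\delta+\delta z's)$, with its own parameters $z,z',\delta\in(0,1)$. It can therefore be any map $as+b$ with $a,b>0$ and $a+b<1$.

Fix $\Phi=\Phi_j$, and suppose $e^{\mu\Phi}$ has size at most $m$ for every $\mu>0$. The functions

$$s^ie^{-\mu\Phi}\,\frac{d^l}{ds^l}e^{\mu\Phi}=\mu^ls^i(\Phi')^l+(\text{lower powers of }\mu),\qquad 0\le i,l\le m,$$

are then linearly dependent for every $\mu>0$. The maximal minors of their matrix of Taylor coefficients are polynomials in $\mu$, so they vanish identically. The functions are therefore dependent over $\mathbb C[\mu]$. Taking the highest power of $\mu$ in a dependence gives

$$R(s,\Phi'(s))=0\quad\text{for a nonzero polynomial }R\text{ of degree at most }m\text{ in each variable.}\tag{4}$$

It remains to choose $j\le t$ and the maps $\sigma_i$ so that (4) fails for $m=2^t-2$. There are three cases.

*Case 1: $F$ is transcendental.* If $F'$ is transcendental, take $j=1$. Otherwise $F'$ is algebraic and nonconstant. Then $F'\circ\sigma_2\circ F\circ\sigma_1$ is transcendental, and by the chain rule so is $\Phi_2'$.

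*Case 2: $F$ is rational of degree $d\ge2$.* Then $\Phi_t$ has degree $d^t$. Counting poles shows that $\Phi_t'$ has degree at least $d^t-1$. By Gauss's lemma, $R$ has at least this degree in $s$.

*Case 3: $F$ is algebraic of degree $d\ge2$ over $\mathbb C(s)$.* We claim that if $v$ is a nonconstant algebraic function of degree $h$, then $w=F(av+b)$ has degree $hd$ for almost all $(a,b)$.

Apply Lemma 2 over the base field $\mathbb C(v)$, to the Galois closures of $\mathbb C(s,v)$ and of the extension defined by $F$. It shows that $w$ has degree $d$ over $\mathbb C(s,v)$. So $\mathbb C(s,v,w)$ has $hd$ embeddings over $\mathbb C(s)$. Two of them that agree on $v$ must differ on $w$.

Suppose two embeddings send $v$ to distinct conjugates $v_1,v_2$ but agree on $w$. Let $P(x,w)$ be the minimal polynomial of $F$. The resultant

$$\operatorname{Res}_w\big(P(x_1,w),P(x_2,w)\big)$$

must then vanish at $(x_1,x_2)=(av_1+b,\,av_2+b)$. This resultant is a nonzero polynomial because $F$ is nonconstant, and the substitution is an invertible linear function of $(a,b)$. So this happens only on a null set, which proves the claim.

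By induction, we can give $\Phi_t$ degree $d^t$. Its conjugates have equal traces, so no two differ by a nonzero constant. Hence $\Phi_t'$ also has $d^t$ distinct conjugates, contradicting (4).

*Part (b), immigration.* If $G$ has infinite size, one step suffices. Otherwise use $t$ steps with immigration $G$, Bernoulli offspring and zero counts. Then

$$A_t=\prod_{k=1}^tG\circ\sigma_k,\qquad \sigma_t(s)=z_ts,\qquad\sigma_k=z_k(1-\delta_{k+1}+\delta_{k+1}\sigma_{k+1}).$$

Given $\sigma_{k+1}$, the map $\sigma_k$ ranges over an open set of affine maps.

For a nonzero function $H$ of finite size, let $\kappa(H)$ be the dimension over $\mathbb C(s)$ of the span of its Galois conjugates. The conjugates satisfy every equation that $H$ satisfies, so $H$ has size at least $\kappa(H)$.

Suppose $\kappa(G)=1$. Then each automorphism sends $G$ to $rG$ for some $r\in\mathbb C(s)$. All the functions $r^iG$ lie in one finite-dimensional complex vector space, so $r$ is constant. Thus $G'/G$ is invariant and hence rational, contrary to assumption. It follows that $\kappa(G)\ge2$.

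By Lemma 2, $\kappa(H\cdot(G\circ\sigma))=\kappa(H)\,\kappa(G)$ for almost all $\sigma$. Indeed, the product group conjugates the two factors independently, and linear disjointness makes the dimensions multiply. Choosing $\sigma_{t-1},\dots,\sigma_1$ in turn gives $\kappa(A_t)\ge2^t$. □

### 3.3. Inference in Subquadratic Time

We now use the symbolic structure to skip most of the messages. We multiply out a block of operators symbolically, and then apply the whole block to a long Taylor series at once.

#### 3.3.1. Applying a Block of Operators

Let $\omega\in(2,3)$ be such that two $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. One may take $\omega=2.372$ (Duan et al., 2023).

**Proposition 2** (Benoit et al., 2012). *In characteristic zero, two differential operators of order at most $r$, with polynomial coefficients of degree at most $D\ge r$, can be multiplied in $\tilde O(Dr^{\omega-1})$ operations.*

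**Lemma 3.** *Let $T_1,\dots,T_B$ be differential operators of bounded order, with polynomial coefficients of degree at most $e\ge1$. For a polynomial $h$ of degree $O(n)$, one can compute $T_B\cdots T_1h$ in*

$$\tilde O\big(nB^{(\omega-1)/2}+eB^\omega\big)$$

*operations.*

*Proof.* The product $L=T_B\cdots T_1$ has order $r=O(B)$ and degree at most $D=eB$. Compute it by a balanced product tree. By Proposition 2, a subproduct of length $l$ costs $\tilde O(el^\omega)$, so the total is $\tilde O(eB^\omega)$.

Let $t=\lceil\sqrt{r+1}\rceil$. We next rewrite $L$ with derivatives on both sides:

$$L=\sum_{0\le i,j<t}\partial^{ti}\,c_{ij}(x)\,\partial^j,\qquad\deg c_{ij}\le D.\tag{5}$$

An expression $\sum_l\partial^lb_l(x)$ can be put in the usual form, with derivatives on the right, by splitting the sum in half, recursing, and multiplying the upper half by a power of $\partial$. The reverse conversion reduces to this one by the adjoint, which reverses products and sends $\partial$ to $-\partial$. Neither conversion increases degrees.

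So first write $L=\sum_l\partial^lb_l$. Group the terms as $\sum_i\partial^{ti}\sum_{j<t}\partial^jb_{ti+j}$, and convert each inner sum to the usual form. This yields (5) in $\tilde O(eB^\omega)$ operations.

We apply (5) in three stages.

1. Compute $h_j=\partial^jh$ for $j<t$. This costs $O(tn)$.
2. Compute $v_i=\sum_jc_{ij}h_j$ for all $i<t$. Cut each $h_j$ into $O(1+n/D)$ pieces of length $D$. The task becomes the product of a $t\times t$ matrix and a $t\times O(1+n/D)$ matrix, with entries of degree at most $D$. This takes $O(1+n/(Dt))$ square products, each costing $\tilde O(Dt^\omega)$ by evaluation and interpolation. The total is $\tilde O(nt^{\omega-1}+Dt^\omega)$.
3. Return $\sum_i\partial^{ti}v_i$. With a table of factorials, a derivative of any order takes linear time, so this costs $O(t(n+D))$.

Since $t=O(\sqrt B)$ and $1+\omega/2\le\omega$, the bound follows. □

Applying the factors one at a time would take at least $nB$ operations. Lemma 3 lowers the exponent of $B$ in this term to $(\omega-1)/2<1$.

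#### 3.3.2. The BLOCK-FORWARD Algorithm

**Algorithm 1** BLOCK-FORWARD

```
1: Compute the points s_k, u_k and the operators of Lemma 1.
2: Split the operators into consecutive blocks of length B.
3: h = 1
4: for each block, in order of application:
5:     write the block as H Q^(-r) T_r ... T_1      (Lemma 1)
6:     h = T_r ... T_1 h                            (Lemma 3)
7:     h = H Q^(-r) h  mod x^(2n+1)
8: return h mod x^(n+1)
```

**Theorem 2.** *For a tame model, the likelihood and the first $n$ derivatives of $A_K$ at $1$ can be computed exactly in*

$$\tilde O\big(n^{2-(3-\omega)/(\omega+3)}\big)$$

*operations. For a Poisson HMM, $\tilde O\big(n^{2-(3-\omega)/(\omega+1)}\big)$ operations suffice. With $\omega=2.372$, these bounds are $O(n^{1.89})$ and $O(n^{1.82})$. All parameters may vary with time.*

*Proof.* Identity (3) is exact, and at most $Y\le n$ orders of precision are lost. So Algorithm 1 returns $a_K$ modulo $x^{n+1}$.

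Take $B\le n$. Line 5 forms $O(B)$ polynomials of degree $O(B)$ in $\tilde O(B^2)$ operations. In Line 7, the logarithmic derivative of $HQ^{-r}$ is a known rational function of degree $O(B)$. Expanding, integrating and exponentiating it costs $\tilde O(n)$. Line 6 is Lemma 3 with $e=O(B)$. The total over all blocks is

$$\tilde O\Big(\frac nB\big(nB^{(\omega-1)/2}+B^{\omega+1}\big)\Big).$$

Taking $B=\lceil n^{2/(\omega+3)}\rceil$ gives the first bound.

In a Poisson HMM all substitutions are linear. So each $p$ in Lemma 1 is constant, and each immigration multiplier has a constant logarithmic derivative. Split each multiplier $(s_k+\alpha x)^{y_k}$ into $y_k$ linear factors, and keep these in place as operators of order zero.

There are still $O(n)$ operators. After the exponentials are moved to the left of a block, every remaining factor has order and degree at most one. Lemma 3 now applies with $e=1$, which replaces $B^{\omega+1}$ by $B^\omega$. Taking $B=\lceil n^{2/(\omega+1)}\rceil$ gives the second bound. □

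Any $\omega<3$ gives a subquadratic algorithm, so Strassen's method is enough.

The procedure does not branch on parameter values. Reverse-mode differentiation (Baur & Strassen, 1983) therefore gives the gradient at the same cost. When the likelihood is positive, this includes all $K$ smoothed means, because

$$\frac{\partial\log p(y_{1:K})}{\partial\rho_k}=\frac{y_k}{\rho_k}-\frac{\mathbb E[N_k\mid y_{1:K}]-y_k}{1-\rho_k}.$$

Lemma 3 does not require individuals to behave independently. The next result covers, for example, discrete-time logistic birth-death chains.

**Corollary 1.** *Fix $c$. Consider a binomially observed Markov chain on $\{0,\dots,M\}$ with any initial distribution. Suppose it moves from $m$ to $m+j$ with probability $p_{kj}(m)$, where $|j|\le c$ and each $p_{kj}$ is a polynomial of degree at most $c$. Then the likelihood and the entire final message can be computed in $O((K+Y+M)^{1.82})$ operations.*

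*Proof.* Let $\theta=s\,d/ds$, and track the polynomials $s^{ck}A_k(s)$. Prediction applies the operator

$$\sum_js^{c+j}\,p_{kj}\big(\theta-c(k-1)\big).$$

Up to a scalar, the evidence step applies $\prod_{i=0}^{y_k-1}(\theta-ck-i)$ and then substitutes $z_ks$ for $s$. These substitutions commute with $\theta$ and only rescale powers of $s$, so they can be moved onto the initial polynomial. What remains is a product of $K+Y$ operators of bounded order and degree. Apply Lemma 3 in blocks, as for Poisson HMMs. □

### 3.4. A Lower Bound for General Models

We now show that such a speedup is unavailable for the full model class. We use distributions of finite support, so the likelihood is a polynomial in the probabilities.

**Definition 3.** *An* arithmetic algorithm *reads $K$, the counts and the supports of the distributions, and writes a straight-line program that computes the likelihood from the probabilities. Its* cost *is the time taken to write the program. The program may use $+,-,\times$ and integer constants. It may divide only by nonzero integer constants, input probabilities, or their complements. It is* division-free *if it never divides.*

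Proposition 1 gives a division-free algorithm. We take SETH to cover randomized algorithms: for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\varepsilon)v})$.

**Proposition 3** (Abboud et al., 2019, Direct-OR theorem). *Assume SETH. For all $\gamma,\varepsilon'>0$ there is $\delta>0$ such that the following problem cannot be solved in time $O(J^{1+\gamma-\varepsilon'})$. Given $J$ instances of Subset Sum, each with at most $\delta\log_2J$ numbers and target $O(J^\gamma)$, decide whether at least one is solvable.*

**Theorem 3.** *Assume SETH, and let $\varepsilon,\gamma>0$.*

*(a) No arithmetic algorithm has cost $O((KY)^{1-\varepsilon})$ on instances with $Y=K^{\gamma+o(1)}$. This holds even with one founder, no later immigration, $\rho_K=1$, and offspring distributions supported on two points.*

*(b) No division-free arithmetic algorithm has cost $O(n^{2-\varepsilon})$. This holds even if $F_k(s)=s^2$ and $M_k<300$ for all $k$.*

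*Proof.* A correct program agrees with the likelihood polynomial on an open set of parameters. It therefore agrees with it wherever its divisions are defined, including at "probabilities" outside $[0,1]$. We will run it at such points, modulo a prime.

*Preparation.* For (b), set $\gamma=1$. Choose $0<\eta<\gamma$ with $(1+\eta)(1-\varepsilon)<1$. Both reductions will run in time

$$\tilde O\big(J^{1+\eta}+J^{(1+\eta)(1+\gamma)(1-\varepsilon)}\big),$$

which is $O(J^{1+\gamma-\varepsilon'})$ for some $\varepsilon'>0$. Take the corresponding $\delta$ from Proposition 3, and fix an integer $d\ge\max(2,\delta/\eta)$.

Let $T=O(J^\gamma)$ be the largest target. Split the numbers of instance $i$ evenly into $d$ groups. Let $W_{ij}$ list the subset sums of group $j$ that are at most $T$. Shift $W_{i1}$ upward so that the target becomes $T$. Each list has $O(J^\eta)$ entries, all in $[0,2T]$. Instance $i$ is solvable exactly when one entry from each of its lists can be chosen with sum $T$.

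*Part (a).* We first tag each entry with its group. For an integer $U>2dT$, put

$$m_j=U\big((d+1)^{d+1}+(d+1)^{d-j}\big),\qquad \widehat W_{ij}=m_j+W_{ij},\qquad Y=1+T+\sum_jm_j.$$

Suppose $Y-1$ is a sum of tagged entries, possibly repeated, with $e_j$ of them from group $j$. The leading term of the tags forces $\sum_je_j=d$. The untagged parts then sum to less than $U$, and uniqueness of expansions in base $d+1$ forces every $e_j=1$.

Take $N_1=1$, $y_k=0$ for $k<K$, and $y_K=Y$ with $\rho_K=1$. By (1), the likelihood is the coefficient of $x^Y$ in

$$\psi_2\circ\cdots\circ\psi_K=S_{\psi_K}\cdots S_{\psi_2}\,x,\qquad\psi_k=z_{k-1}F_k.$$

Let $F_k(x)=(1-a)x+ax^{w+1}$, where $w$ is a tagged entry. For $c=\pm2$, setting $a=c/(1+c)$ and $z_{k-1}=1+c$ gives $\psi_k(x)=x+cx^{w+1}$. All permitted divisors are nonzero at these values.

Attach a marker $\xi_j$ to $c$ when $w$ belongs to group $j$. By the tagging argument, the coefficient of $x^Y$ is an integer multiple of $\xi_1\cdots\xi_d$. We may therefore calculate with every $\xi_j^2=0$. Then

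$$S_{\psi_k}=1+c\,\xi_jL_w,\qquad L_w=x^{w+1}\partial,\qquad[L_v,L_w]=(w-v)L_{v+w}.$$

Using each $w\in\widehat W_{ij}$ once with $c=2$ produces the operator

$$P_{ij}=1+2\xi_jV_{ij},\qquad V_{ij}=\sum_{w\in\widehat W_{ij}}L_w.$$

Using $c=-2$ produces its inverse.

If $\xi^2=\xi'^2=0$, the group commutator of $1+\xi V$ and $1+\xi'V'$ is $1+\xi\xi'[V,V']$. So a nested commutator with fewer than $2^{d+1}$ factors $P_{ij}^{\pm1}$ equals

$$1+2^d\xi_1\cdots\xi_d\,[V_{id},[\dots,[V_{i2},V_{i1}]\dots]].$$

Concatenate these sequences of steps over all $i$. Cross terms between instances vanish. Applying the product to $x$ and removing the markers, the likelihood polynomial takes the value

$$Z=2^d\sum_i\ \sum_{\substack{w_j\in\widehat W_{ij}\\ w_1+\dots+w_d=Y-1}}\ \prod_{j=2}^d(w_1+\dots+w_{j-1}-w_j).$$

The tags ensure $w_1>\dots>w_d$, so every term is positive. Thus $Z>0$ exactly when some instance is solvable.

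The number of steps satisfies $J\le K=O(J^{1+\eta})$ and does not depend on $U$. We can therefore choose $U=\Theta(K^\gamma)$, which gives $Y=\Theta(K^\gamma)$ and $Z=J^{O(1)}$.

Run the program modulo a random prime with a sufficiently large multiple of $\log J$ bits. With high probability, the prime divides neither a divisor used by the program nor a nonzero $Z$. This decides the problem of Proposition 3 within the forbidden time.

*Part (b).* Let $p=37$, and let $p^e$ be the least power of $p$ exceeding $2dT$. We encode a choice of entries as a numeral in base 8. It consists of a leading $1$ followed by $\ell$ digits. These digits are divided into slots of length $\lceil\log_8p^e\rceil$, one for each entry of each list, in order.

For the slot of an entry $w$, followed by $l$ further digits, choose $0\le v<p^e$ with

$$8^lv\equiv w\pmod{p^e}.$$

In the first list of each instance, use $w-T-8^\ell$ in place of $w$. A *selection* picks an instance and one entry from each of its lists. It writes the values $v$ in the chosen slots and zeros elsewhere. The resulting numeral is divisible by $p^e$ exactly when the chosen entries sum to $T$.

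A layered automaton with five states writes these numerals one digit at a time, with one path for each selection. Its states are: finished, not started, yet to choose from the current list, writing a slot, and already chosen from the current list. Number them $0,\dots,4$ in this order. Give the transition that begins each slot's value an independent uniform weight in $\mathbb F_p$, and give all other transitions weight one.

We represent state $i$ and numeral prefix $D$ by the population size $N=pD-1-i$. Initially $N_1=p-2$, with $\rho_1=0$ and $y_1=0$. Each layer consists of three doubling steps. The first two have no immigration, $\rho=0$ and $y=0$. The third has $\rho=2$ and $y=p-5$. In that step, a transition $i\to j$ writing digit $c$ is represented by the immigration value

$$M=7+8i-j+pc\in[3,298].$$

From state $i$, this gives $8N+M=p(8D+c)-1-j$, as required.

By Lucas's theorem, $\binom N{p-5}$ is nonzero modulo $p$ exactly when $N\equiv-1,\dots,-5$. Using the same $M$ from a state $i'\ne i$ gives the residue $-1-j+8(i-i')$, which is not among these. Such paths contribute zero.

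For a legal transition, the evidence factor $\binom Ny2^y(-1)^{N-y}$ is a unit modulo $p$. It depends only on the transition, because the new population has the parity of $M$. Let the "probability" of $M$ be the transition's weight divided by this unit. To make the probabilities sum to one, put the remainder on $M=8$, which leads to a rejected residue from every state.

In the last layer, use $y=p^{e+1}-1$ instead. Its binomial coefficient is $1$ modulo $p$ if the state is $0$ and $p^e\mid D$, and is $0$ otherwise. The remaining unit is absorbed as before.

The likelihood modulo $p$ is now the total weight of the selections that sum to $T$. This is a multilinear polynomial of degree $d$ in the random weights, and it is nonzero exactly when some instance is solvable. In that case its value is nonzero with probability at least $(1-1/p)^d$, so a constant number of trials suffices. Since $n=\tilde O(J^{1+\eta})$, this again contradicts Proposition 3. □

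## 4. Discussion

Theorem 1 determines how far symbolic PGF inference extends, in the sense of Definition 1. Theorems 2 and 3 show what the structure is worth. Tame models admit subquadratic inference. For the full class, nested automatic differentiation with fast composition is essentially optimal under SETH, among the algorithms of Definition 3.

Our upper bounds count exact arithmetic operations. We have not implemented BLOCK-FORWARD or studied its floating-point stability. It improves on Proposition 1 for long series, for example when $Y=\Theta(K)$, and not for a few observations with very large counts.

Theorem 3 concerns classes of models and does not prove hardness for every individual non-tame distribution. In particular, it remains open whether Poisson offspring allows subquadratic exact inference. It is also open whether tame models allow exact inference in nearly linear time.
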